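# OPTIMALITY LIMITS OF HERMITE DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Z=X+\varepsilon$ when the Hermite coefficients of the density of $X$ decrease like $\exp(-\alpha(2k+1)^{r/2})$ and the noise is super smooth of order $\delta$, with $0<r,\delta<2$. The noise is subject to a tail and derivative condition, which symmetric stable laws satisfy. We show that, up to powers of $\log n$, the Hermite projection estimator can reach the minimax integrated quadratic risk if and only if $r+2\delta\le4$. For kernel estimators with non-random kernel and bandwidth, the condition is $2r+\delta\le4$. When both conditions fail, no linear series estimator is optimal, whatever the orthonormal basis. The minimax rate is then faster than the classical deconvolution rate by more than any power of $\log n$. We compute the logarithm of this gain with its exact constant, and show that a ridge estimator attains it.

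**Keywords:** Deconvolution, Hermite basis, minimax lower bound, super smooth noise.

**Mathematics Subject Classification:** 62G07, 62C20, 33C45.

## 1 INTRODUCTION

The observations are

$$Z_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where

$(H_1)$ the $X_i$ are i.i.d. with unknown density $f$,

$(H_2)$ the $\varepsilon_i$ are i.i.d. with known density $f_\varepsilon$,

$(H_3)$ the two sequences are independent.

When the characteristic function of the noise decays exponentially and $f$ has finite regularity, the best rates for estimating $f$ are logarithmic (Carroll and Hall (1988), Fan (1991)). Pensky and Vidakovic (1999) observed that they improve when the Fourier transform of $f$ also decays exponentially. On such classes, Butucea and Tsybakov (2008) prove that the sinus cardinal kernel is sharp minimax when the bias dominates, and Lacour (2006) makes its rate explicit in all cases. We call this rate the classical rate.

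The Hermite basis was studied for direct observations by Belomestny *et al.* (2019) and for inverse problems by Comte and Genon-Catalot (2018). See also Wager (2015) for Gaussian noise. Sacko (2020) proposes a Hermite projection estimator for model (1). He bounds its variance in dimension $m$ by that of a Fourier cut-off at $\sqrt{lm}$, for a constant $l$, and concludes that the two methods have the same rates on Sobolev-Hermite balls. He treats densities with exponentially small bias under ordinary smooth noise only.

Our aim is to settle how far this equivalence, and the optimality of the estimator, extend when $f$ and $f_\varepsilon$ are both super smooth, of orders $r,\delta\in(0,2)$. The answer is summarized in Table 1 and Corollary 4.3. It differs from the Fourier theory because the regularity of $f$ and the convolution are diagonal in different bases. To our knowledge, no minimax result was available on these classes under such noise.

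Section 2 gives the assumptions and defines the estimators. Section 3 studies the Hermite, kernel and general series estimators. The minimax rate is in Section 4. Section 5 discusses Gaussian noise. The proofs are in Section 6, and the formulas quoted from the literature in Section 7.

## 2 ESTIMATION PROCEDURES AND HERMITE BASIS

### 2.1 Useful tools

**2.1.1 Notations.** The norm of $\mathbb L^2(\mathbb R)$ is $\|\cdot\|$. We set $v^*(t)=\int e^{itx}v(x)dx$ and $\mathcal Lv(z)=\int e^{zt}v(t)dt$. Complex numbers are always written $z=y+ix$, so that $y$ is the real part. The centered normal density with variance $s$ is $\phi_s$, and $\phi=\phi_1$. The positive constants $c,C$ may change from line to line and do not depend on $n$.

**2.1.2 Hermite basis.** Let $\varphi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the orthonormal Hermite functions. They satisfy $|\varphi_k|\le1$ and $\varphi_k^*=\sqrt{2\pi}\,i^k\varphi_k$. Let $c_k(v)=\langle v,\varphi_k\rangle$, let $S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, and let $f_m$ be the projection of $f$ on $S_m$. Set

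$$u_k=\sqrt{2k+1},\qquad J_u(t)=\int_0^{|t|}\sqrt{(s^2-u^2)_+}\,ds .$$

Uniformly in $k$ (see Section 7),

$$|\varphi_k(t)|\le Ce^{-J_{u_k}(t)}\ \ (t\in\mathbb R),\qquad \varphi_k(t)\ge c\,t^{-1/2}e^{-J_{u_k}(t)}\ \ (t\ge u_k).\tag{2}$$

Fix $\alpha>0$ and $0<r<2$, and define

$$A(u)=\alpha u^r,\qquad \|v\|_A^2=\sum_{k\ge0}e^{2A(u_k)}|c_k(v)|^2 .$$

Note that $\|v^*\|_A=\sqrt{2\pi}\|v\|_A$. The *super smooth Hermite ball* $\mathcal W$ is the set of probability densities with $\|f\|_A^2\le D$, where $D>\|\phi\|_A^2$ is fixed. The Gaussian mixtures in Section 3.2.2 of Sacko (2020) have geometrically decreasing coefficients, so each belongs to $\mathcal W$ for $D$ large.

**2.1.3 Assumptions on the noise.** Let $\mu>0$, $0<\delta<2$, $\gamma\ge0$ and $B(t)=\mu|t|^\delta/2$.

$(H_4)$ $\ c(1+t^2)^\gamma e^{2B(t)}\le|f_\varepsilon^*(t)|^{-2}\le C(1+t^2)^\gamma e^{2B(t)}$ for all $t$.

$(H_5)$ On $|t|\ge1$, $f_\varepsilon^*$ has two continuous derivatives, both $O(|t|^Ce^{-B(t)})$. Moreover, $f_\varepsilon(x)\asymp(1+|x|)^{-q}$ for some $q\in(1,4]$.

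Assumption $(H_5)$ is used only for lower bounds. Its first part is the condition of Butucea and Tsybakov (2008). The symmetric stable laws $f_\varepsilon^*=e^{-B}$ satisfy both assumptions, with $q=1+\delta$.

### 2.2 Estimation procedures

Let $\hat f_Z^*(t)=n^{-1}\sum_je^{itZ_j}$. The *Hermite estimator* of Sacko (2020) is

$$\hat f_m=\sum_{k<m}\hat c_k\varphi_k,\qquad\hat c_k=\frac1n\sum_{j=1}^n\psi_k(Z_j),\qquad\psi_k(x)=\frac{(-i)^k}{\sqrt{2\pi}}\int e^{itx}\frac{\varphi_k(t)}{f_\varepsilon^*(t)}dt .$$

A *kernel estimator* $\check f_w$ has Fourier transform $w\hat f_Z^*/f_\varepsilon^*$, where $w$ is a bounded non-random function with $w/f_\varepsilon^*\in\mathbb L^2$.

More generally, we call $n^{-1}\sum_j\Psi(Z_j)$, with $\Psi:\mathbb R\to\mathbb L^2$ non-random, a *diagonal estimator* if there is a bounded normal operator $K$ such that $\mathbb E_f\Psi(Z_1)=Kf$ for every square integrable density $f$. This class contains $\hat f_m$ and $\check f_w$. It also contains every finite series with unbiased empirical coefficients and non-random weights, in any orthonormal basis. The basis may depend on $n$ and on the noise, so rescaled Hermite bases are covered.

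Finally, with $m_n=\lceil(\alpha^{-1}\log n)^{2/r}\rceil$, the *ridge estimator* is

$$\tilde f=\underset{v\in S_{m_n}}{\operatorname{argmin}}\Big\{n\int\big|v^*(t)f_\varepsilon^*(t)-\hat f_Z^*(t)\big|^2\frac{dt}{1+t^2}+\|v\|_A^2\Big\}.\tag{3}$$

It is computed by solving a linear system of size $m_n$.

## 3 RISK STUDY OF THE DIAGONAL ESTIMATORS

### 3.1 Variance of the Hermite estimator for fixed $m$

**Proposition 3.1.** *Assume $(H_1)$–$(H_5)$ and $f\in\mathbb L^2$. As $m\to\infty$,*

$$\log\big(n\,\mathbb E\|\hat f_m-f_m\|^2\big)=\mu(2m)^{\delta/2}+(1+o(1))\frac{(\mu\delta)^3}{24}(2m)^{3\delta/2-2}+O(\log m).$$

For $\delta\le4/3$, the variance is that of a Fourier cut-off at $\sqrt{2m}$, up to powers of $m$. For $\delta>4/3$, the tails of $\varphi_k$ beyond $u_k$ make it larger than this by more than any power of $m$. In particular, the bound (11) in the preprint of Sacko (2020), stated there for $l\ge2$, requires $l>2$ when $\delta>4/3$. The rates of that paper are not affected.

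### 3.2 Rate of convergence

Define $T=T_n$ by $A(T)+B(T)=\frac12\log n$, so that $T\asymp(\log n)^{1/(r\vee\delta)}$. Set

$$\rho_n=e^{-2A(T)},\qquad a=A'(T),\qquad b=B'(T),\qquad h=\frac{ab}{a+b}.$$

Up to powers of $\log n$, $\rho_n$ is the classical rate on the class $\{\int|f^*(t)|^2e^{2\alpha|t|^r}dt\le C\}$. We write $R_n\approx\rho_ne^{x_n}$ when

$$\log(R_n/\rho_n)=(1+o(1))\,x_n+O(\log\log n),$$

and we use $\lessapprox$, $\gtrapprox$ for the one-sided versions. Let $R(\hat f)=\sup_{f\in\mathcal W}\mathbb E_f\|\hat f-f\|^2$. Let $R_n^{\rm Her}$ be the infimum of $R(\hat f_{\hat m})$ over all choices of $\hat m$, data-driven or not.

**Theorem 3.2.** *Under $(H_1)$–$(H_5)$, $\ R_n^{\rm Her}\approx\rho_n\exp\big(hb^2/(3T)\big)$. A non-random dimension attains this rate.*

### 3.3 Comparison with kernel estimators and with other bases

Let $R_n^{\rm ker}$ and $R_n^{\rm diag}$ be the infima of $R$ over kernel estimators and over diagonal estimators.

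**Theorem 3.3.** *Under $(H_1)$–$(H_5)$, $\ R_n^{\rm ker}\approx\rho_n\exp\big(ha^2/(3T)\big)$. The sinus cardinal kernel attains this rate.*

**Theorem 3.4.** *Under $(H_1)$–$(H_5)$, $\ R_n^{\rm diag}\gtrapprox\rho_n\exp\big(h^3/(3T)\big)$.*

If $r>\delta$ then $h\sim b$, and if $r<\delta$ then $h\sim a$. So Theorem 3.4 is sharp for $r\ne\delta$. It is attained by the Hermite estimator in the first case and by the kernel estimator in the second.

## 4 THE MINIMAX RATE

Let $R_n^{\min}$ be the infimum of $R$ over all estimators, and set $G=hab/(3T)$.

**Theorem 4.1.** *Under $(H_1)$–$(H_4)$, $R(\tilde f)\lessapprox\rho_ne^{-2G}$. If $(H_5)$ also holds, then*

$$R_n^{\min}\approx\rho_ne^{-2G}=\rho_n\exp\Big(-\frac{2a^2b^2}{3(a+b)T}\Big).$$

The upper bound rests on the following inequality, in which $\|g\|_B^2=\int|g|^2e^{-2B}(1+t^2)^{-\gamma-1}dt$.

**Proposition 4.2.** *Uniformly over complex $g\in S_{m_n}$,*

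$$\|g\|\le T^Ce^{-A(T)-(1-o(1))G}\max\big(\|g\|_A,\sqrt n\,\|g\|_B\big).$$

Since $a\asymp T^{r-1}$ and $b\asymp T^{\delta-1}$, the four theorems give the following table, up to terms $O(\log\log n)$.

| Estimators | $\log(\text{risk}/\rho_n)$ | Order of $\log(\text{risk}/R_n^{\min})$ |
|---|---|---|
| Hermite | $+\,hb^2/(3T)$ | $T^{r+2\delta-4}$ |
| Kernel | $+\,ha^2/(3T)$ | $T^{2r+\delta-4}$ |
| Diagonal | at least $+\,h^3/(3T)$ | $T^{\min(r+2\delta,\,2r+\delta)-4}$ |
| Ridge, and minimax | $-\,2hab/(3T)$ | |

TABLE 1. Corrections to the classical rate on $\mathcal W$.

Call a risk *nearly optimal* if it is at most $(\log n)^CR_n^{\min}$.

**Corollary 4.3.** *Assume $(H_1)$–$(H_5)$, with $0<r,\delta<2$.*

(i) *$R_n^{\rm Her}$ is nearly optimal if and only if $r+2\delta\le4$.*

(ii) *$R_n^{\rm ker}$ is nearly optimal if and only if $2r+\delta\le4$.*

(iii) *$R_n^{\rm diag}$ is nearly optimal if and only if one of these two conditions holds. If both fail, $R_n^{\min}/\rho_n$ tends to zero faster than any power of $\log n$.*

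For example, take $r=\delta=3/2$, $\alpha=1$ and $f_\varepsilon^*(t)=e^{-|t|^{3/2}}$. Then $\rho_n=n^{-1/2}$ and

$$R_n^{\rm Her},\ R_n^{\rm ker}\approx n^{-1/2}e^{\frac9{16}(\frac14\log n)^{1/3}},\qquad R_n^{\min}\approx n^{-1/2}e^{-\frac98(\frac14\log n)^{1/3}}.$$

## 5 CONCLUDING REMARKS: GAUSSIAN NOISE

When $\delta=2$, the loss of the Hermite estimator reaches the leading term.

**Proposition 5.1.** *Assume $(H_1)$–$(H_3)$, $0<r<2$, and $f_\varepsilon=\phi_\mu$ with $0<\mu<1$. Then*

$$\log R_n^{\rm Her}\sim-2\alpha\Big(\frac{\log n}{\operatorname{artanh}\mu}\Big)^{r/2},\qquad\log R_n^{\rm ker}\sim-2\alpha\Big(\frac{\log n}{\mu}\Big)^{r/2}.$$

Some questions are left open. We do not identify the powers of $\log n$, and we do not treat $r=2$. The estimator (3) uses $\alpha$ and $r$. When $r=\delta$, the correction in Theorem 3.4 and those in Theorems 3.2 and 3.3 differ by a factor 4.

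## 6 PROOFS

Throughout, $n$ is large and

$$M=a+b,\qquad\theta=a/T,\qquad\nu=b/T .$$

We have $M/T\le T^{-c}$, $\log T\asymp\log\log n$ and $G=h^2M/(3T)$. Since $A(u)$ and $B(t)$ are concave in $u^2$ and $t^2$,

$$A(u)\le A(T)+\tfrac\theta2(u^2-T^2),\qquad B(t)\le B(T)+b(t-T)+\tfrac\nu2(t-T)^2.\tag{4}$$

Both partial derivatives of $J_u(t)$ are bounded by $|t|$. Thus moving $u,t\asymp T$ by $O(1/T)$ changes $A$, $B$ and $J$ by $O(1)$. This allows us to round $u$ to some $u_k$ with $k$ odd. We fix a smooth even function $\chi$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

### 6.1 Three lemmas

Define the continuous nondecreasing functions

$$\Lambda(u)=\sup_t\{B(t)-J_u(t)\},\qquad\Gamma(t)=\inf_{u\ge0}\{A(u)+J_u(t)\}.$$

**Lemma 6.1.** (i) *At infinity,*

$$\Lambda(u)=B(u)+(1+o(1))\frac{B'(u)^3}{6u},\qquad\Gamma(t)=A(t)-(1+o(1))\frac{A'(t)^3}{6t}.$$

(ii) *For each $N\ge0$, $\ (1+|t|)^N(|\varphi_k(t)|+|\varphi_k'(t)|)e^{B(t)}\le C_Nu_k^{N+1}e^{\Lambda(u_k)}$.*

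(iii) *For $\tau$ large, $\ \int_{|t|\ge\tau}|g|^2\le\tau^Ce^{-2\Gamma(\tau)}\|g\|_A^2$.*

*Proof.* (i) For $d\ge0$,

$$\max\Big(\frac{d^2}2,\ \frac23\sqrt{2u}\,d^{3/2}\Big)\le J_u(u+d)\le\frac23\sqrt{2(u+d)}\,d^{3/2}.\tag{5}$$

Also $B(u+d)-B(u)\le B'(u)(d+d^2/(2u))$ and $B'(u)=o(u)$. So the supremum is reached at $t=u+d$ with $0\le d\le3B'(u)$. Uniformly on this range, $B(u+d)-B(u)\sim B'(u)d$ and $J_u(u+d)\sim\frac23\sqrt{2u}\,d^{3/2}$. We conclude with

$$\max_{d\ge0}\big(\beta d-\tfrac23\sqrt{2u}\,d^{3/2}\big)=\beta^3/(6u).$$

For $\Gamma$, take $u=t-d$ and argue in the same way from $A(t)-A(t-d)\le CA'(t)d$, valid for $0\le d\le t$.

(ii) Use (2) and $\varphi_k'=\sqrt{2k}\,\varphi_{k-1}-t\varphi_k$. For $|t|\le3u_k$, apply the definition of $\Lambda$. For $|t|>3u_k$, use $J_{u_k}(t)\ge2t^2/9$.

(iii) By (2), $\int_{|t|\ge\tau}\varphi_k^2\le Ce^{-2J_{u_k}(\tau)}$. By the Cauchy-Schwarz inequality, the integral in (iii) is at most $C\|g\|_A^2\sum_ke^{-2A(u_k)-2J_{u_k}(\tau)}$. The terms with $u_k\le\tau$ sum to at most $\tau^2e^{-2\Gamma(\tau)}$. The others sum to at most $\tau^Ce^{-2A(\tau)}$, and $\Gamma\le A$. $\square$

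**Lemma 6.2.** *There is $c_0>0$ such that every real odd $v$ with $\|v\|_A\le c_0$ can be written $v=f^{(1)}-f^{(0)}$, with $f^{(0)},f^{(1)}\in\mathcal W$ both at least $\phi/2$.*

*Proof.* Define $P$ by $P\varphi_k=e^{-A(u_k)}\varphi_k$. Since $r<2$, the function $\lambda\mapsto e^{-\alpha\lambda^{r/2}}$ is the Laplace transform of a probability measure on $(0,\infty)$. So $P$ is a mixture of the operators $\varphi_k\mapsto e^{-\vartheta u_k^2}\varphi_k$, whose kernels (16) are positive.

Write $v=Pv_1$ and set $E=P|v_1|$. Then $E\ge|v|$ and $\|E\|_A=\|v\|_A$. As $\|xE\|^2\le\sum u_k^2c_k(E)^2$, we have $\int E\le Cc_0$. For $c_0$ small, $f^{(0)}=(1-\int E)\phi+E$ and $f^{(1)}=f^{(0)}+v$ are suitable. $\square$

**Lemma 6.3.** *Under $(H_4)$–$(H_5)$, there is $N$ with the following property. If $f\ge\phi/2$, and $v$ is a real Schwartz function with $|(v^*)^{(j)}(t)|\le\xi(1+|t|)^{-N}e^{B(t)}$ for $0\le j\le4$, then*

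$$\int\frac{(v*f_\varepsilon)^2}{f*f_\varepsilon}\le C\xi^2 .$$

*Proof.* We have $f*f_\varepsilon\ge c(1+|x|)^{-q}$. Write $v=v_0+v_1$ with $v_0^*=\chi v^*$. Then $|v_0|\le C\xi(1+|x|)^{-4}$, so $|v_0*f_\varepsilon|\le C\xi(1+|x|)^{-q}$. This part contributes at most $C\xi^2$, because $q>1$.

For $N$ large, $(1-\chi)v^*f_\varepsilon^*$ and its second derivative have $\mathbb L^2$ norms at most $C\xi$. Hence $\int(1+x^4)(v_1*f_\varepsilon)^2\le C\xi^2$, which is enough because $q\le4$. $\square$

### 6.2 Proof of Proposition 3.1

Let $u=u_k$ be large. We show that

$$\|\psi_k\|_\infty\le u^Ce^{\Lambda(u)},\qquad\operatorname{Var}\psi_k(Z_1)\ge u^{-C}e^{2\Lambda(u)},\tag{6}$$

for fixed $f$, and also uniformly over $f\ge\phi/2$. The first bound follows from Lemma 6.1(ii).

Let $\bar\psi_k$ be defined as $\psi_k$, with an extra factor $1-\chi(t)$ in the integral. Then $\|\psi_k-\bar\psi_k\|_\infty\le C$. The supremum $\Lambda(u)$ is reached at some $t_0\in[u,2u]$. Plancherel's formula and (2) on $[t_0,t_0+1/u]$ give $\|\bar\psi_k\|\ge u^{-C}e^{\Lambda(u)}$. By $(H_5)$ and Lemma 6.1(ii), $\|x\bar\psi_k\|\le u^Ce^{\Lambda(u)}$.

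Therefore half of $\int\bar\psi_k^2$ comes from a set $|x|\le u^C$, on which $f*f_\varepsilon\ge u^{-C}$. Since $|\mathbb E\psi_k(Z_1)|=|c_k(f)|\le1$, this proves (6).

Finally, $n\mathbb E\|\hat f_m-f_m\|^2=\sum_{k<m}\operatorname{Var}\psi_k(Z_1)=\exp\{2\Lambda(u_{m-1})+O(\log m)\}$, and Lemma 6.1(i) applies. $\square$

### 6.3 Proof of Theorem 3.2

Let $U$ solve $A(U)+\Lambda(U)=\frac12\log n$. By Lemma 6.1(i), $U\sim T$ and $T-U\sim b^3/(6MT)$. Hence $A(T)-A(U)\sim hb^2/(6T)$, and it suffices to prove

$$T^{-C}e^{-2A(U)}\le R_n^{\rm Her}\le T^Ce^{-2A(U)}.\tag{7}$$

Choose $m$ with $u_{m-1}\le U<u_m$. The squared bias is at most $De^{-2A(U)}$. By (6), the variance is at most $T^Ce^{2\Lambda(U)}/n=T^Ce^{-2A(U)}$.

Conversely, let $k$ be the smallest odd integer with $u_k\ge U$. Lemma 6.2, applied to $c_0e^{-A(u_k)}\varphi_k$, gives $f\in\mathcal W$ with $f\ge\phi/2$ and $|c_k(f)|\ge ce^{-A(U)}$. For any $\hat m$,

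$$\|\hat f_{\hat m}-f\|^2\ge\min\{c_k(f)^2,\ (\hat c_k-c_k(f))^2\}.$$

By (6), $s^2=\operatorname{Var}\hat c_k\ge T^{-C}e^{-2A(U)}$ and $\mathbb E(\hat c_k-c_k(f))^4\le(3+T^C/n)s^4\le4s^4$. By the Paley-Zygmund inequality, $(\hat c_k-c_k(f))^2\ge s^2/2$ with probability at least $1/16$. This gives (7). $\square$

### 6.4 Proof of Theorem 3.3

Let $\tau$ solve $B(\tau)+\Gamma(\tau)=\frac12\log n$. Then $\tau-T\sim a^3/(6MT)$, so $A(T)-\Gamma(\tau)=B(\tau)-B(T)\sim ha^2/(6T)$. It suffices to prove

$$T^{-C}e^{-2\Gamma(\tau)}\le R_n^{\rm ker}\le T^Ce^{-2\Gamma(\tau)}.\tag{8}$$

We have

$$2\pi\,\mathbb E\|\check f_w-f\|^2=\int\Big(|1-w|^2|f^*|^2+|w|^2\frac{1-|f^*f_\varepsilon^*|^2}{n|f_\varepsilon^*|^2}\Big).$$

The choice $w=\mathbb 1_{[-\tau,\tau]}$ and Lemma 6.1(iii) give the upper bound.

On $I=[\tau,\tau+1/T]$, the integrand is at least $c\min(|f^*|^2,e^{-2\Gamma(\tau)})$ for every $w$. Let $k$ be the largest odd integer such that $u_k$ does not exceed a given minimizer in the definition of $\Gamma(\tau)$. By (2), $v=c_0e^{-A(u_k)}\varphi_k$ satisfies $|v^*|\ge T^{-C}e^{-\Gamma(\tau)}$ on $I$. At each point of $I$, one of the two densities of Lemma 6.2 has $|f^*|\ge|v^*|/2$. Adding their risks gives the lower bound. $\square$

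### 6.5 Proof of Theorem 3.4

The proof uses the overlap between two eigenbases, in the spirit of Nussbaum and Szkoła (2009). Consider a diagonal estimator with operator $K$ and maximal risk $R<\infty$.

Set $d=h^2/(2T)$ and $\tau=T+hd/b$. Let $e_1=\varphi_k$, where $k$ is the largest odd integer with $u_k\le T-hd/a$. Let $e_2$ be the real odd function of norm 1 whose Fourier transform on $t>0$ is a positive multiple of $i\chi_1(T(t-\tau))$. Here $\chi_1\ge0$ is a fixed smooth bump supported in $[0,1]$. Since $h/a+h/b=1$, (2) and (5) give

$$|\langle e_1,e_2\rangle|\ge T^{-C}e^{-\frac23hd(1+o(1))}.\tag{9}$$

Apply Lemma 6.2 to $c_0e^{-A(u_k)}e_1$. The bias has norm at most $\sqrt R$ at both densities, so

$$\|(I-K)e_1\|\le C\sqrt R\,e^{A(u_k)}\le C\sqrt R\,e^{A(T)-hd(1+o(1))}.$$

Since $\int e_2=0$, the function $e_2$ is a multiple of a difference of two square integrable densities. Thus $Ke_2=\int(\Psi(x)-Kf^{(0)})(e_2*f_\varepsilon)(x)dx$. The Cauchy-Schwarz inequality, used as in Chapman and Robbins (1951), and Lemma 6.3 give

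$$\|Ke_2\|\le\sqrt{nR}\ T^Ce^{-B(\tau)}=T^C\sqrt R\,e^{A(T)-hd(1+o(1))}.$$

As $K$ is normal, its adjoint satisfies $\|K^\dagger e_2\|=\|Ke_2\|$. Hence

$$|\langle e_1,e_2\rangle|\le\|(I-K)e_1\|+\|Ke_2\|.$$

Comparing with (9), we get $\sqrt R\ge T^{-C}e^{-A(T)+(1+o(1))hd/3}$, and $hd/3=h^3/(6T)$. $\square$

### 6.6 Proof of Proposition 4.2

Assume $\|g\|_A\le1$ and $\|g\|_B\le n^{-1/2}=e^{-A(T)-B(T)}$.

If $\min(r,\delta)\le1$, then $G\to0$ and a truncation is enough. For $\delta\le1$, Lemma 6.1(i)–(ii) gives $|c_k(g)|\le T^Ce^{-A(T)}$ when $u_k\le T$, and $\|g\|_A$ controls the other coefficients. For $r\le1$, use $\|g\|_B$ on $[-T,T]$ and Lemma 6.1(iii) outside.

From now on, $1<r,\delta<2$. We apply the maximum principle to a windowed Laplace transform of $g$. Analytic continuation was used in deconvolution by Meister (2007), and Phragmén-Lindelöf arguments for Hermite coefficients appear in Vemuri (2008). Set $L=M\log^2T$ and

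$$F(z)=e^{A(T)}\int g(t)\,e^{z(t-T)-\nu(t-T)^2}dt .$$

**Step 1: a bound on a line.** By (4) and the Cauchy-Schwarz inequality,

$$|F(-b+ix)|\le T^C\qquad(x\in\mathbb R).\tag{10}$$

**Step 2: a bound on an ellipse.** With $V\sim\mathcal N(0,2\nu)$, we have $|F(z)|\le e^{A(T)-Ty}\,\mathbb E|\mathcal Lg(z+iV)|$. Recall that $m_n\le T^C$ and $|c_k(g)|\le e^{-A(u_k)}$. So (17) gives, for any numbers $\vartheta_k\ge T^{-C}$,

$$\log|F(z)|\le C\log T-Ty+\max_{k<m_n}\Big\{A(T)-A(u_k)+\frac12\Big(\vartheta_ku_k^2+y^2\coth\vartheta_k-\frac{x^2}{\coth\vartheta_k+2\nu}\Big)\Big\}.\tag{11}$$

The choice $\vartheta_k=1$ yields the rough bound

$$\log|F(z)|\le T^C-x^2/4\qquad(|y|\le2M).\tag{12}$$

Let $\mathcal E$ be the arc $\{y>0,\ |x|\le L\}$ of the ellipse $z=T\sinh(\theta+i\beta)$, $\beta\in\mathbb R$. On this arc, $y=a(1+O(L^2/T^2))$. Fix $z\in\mathcal E$ and put

$$\Phi(\vartheta)=\vartheta T^2+y^2\coth\vartheta-x^2\tanh\vartheta .$$

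The equation of the ellipse reads $\Phi'(\theta)=0$. Let $s_0=(1-1/r)/2$. On $(0,\theta/s_0]$, the second derivative of $\Phi(\vartheta)-y^2/\vartheta$ is $O(\theta L^2)$. Hence, uniformly on this interval,

$$\Phi(\vartheta)=\Phi(\theta)+(1+o(1))\,T^2(\vartheta-\theta)^2/\vartheta .$$

Take $\vartheta_k=\theta/s$ with $s=\max(u_k/T,s_0)$. Then

$$\tfrac12\big[\vartheta_k(u_k^2-T^2)+\Phi(\vartheta_k)-\Phi(\theta)\big]\le aT\Big[s-1+o(1)\frac{(s-1)^2}s\Big]\le A(u_k)-A(T).$$

To check the last inequality, write $A(u_k)-A(T)=aT((u_k/T)^r-1)/r$. If $u_k/T\ge s_0$, use $(s^r-1)/r-(s-1)\ge c(s-1)^2/s$, which holds on $[s_0,\infty)$ because $r>1$. If $u_k/T<s_0$, use $-1/r-(s_0-1)=s_0>0$.

Now introduce, on $|z|\le T/2$, the harmonic function

$$Q(z)=\operatorname{Re}\int_0^z\big(\sqrt{T^2+\zeta^2}-T\big)d\zeta=\frac y{2T}\Big(\frac{y^2}3-x^2+O\big(|z|^4/T^2\big)\Big).$$

The substitution $\zeta=T\sinh w$ shows that $Q(z)=\frac12\Phi(\theta)-Ty$ on $\mathcal E$. Since $(\coth\vartheta+2\nu)^{-1}\ge\tanh\vartheta-2\nu\vartheta^2$, inequality (11) becomes

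$$\log|F(z)|\le C\log T+Q(z)+C\nu\theta^2x^2\qquad(z\in\mathcal E).\tag{13}$$

The right side of (11) decreases with $|x|$. So the right side of (13) also bounds $\log|F(y+ix')|$ whenever $|x'|\ge|x|$.

**Step 3: a harmonic majorant.** Let $\Omega$ be the part of $\{|x|\le L\}$ between the line $y=-b$ and the arc $\mathcal E$. Put $\kappa=a/M$, so that $\kappa b=(1-\kappa)a=h$, and note that $\nu\theta^2=o(h/T)$. By (10) and (13), there is $\xi=\xi_n\to0$ such that, on both of these sides of $\Omega$,

$$\log|F|\le C\log T+\kappa Q+\frac h{2T}\Big(\frac{y^2}3-x^2+\xi|z|^2\Big).$$

The last bracket equals $(1-\xi)(y^2-x^2)-(\frac23-2\xi)y^2$. Let $a_-\sim a$ be the minimum of $y$ on $\mathcal E$. On both sides $(y-a_-)(y+b)\ge0$, that is, $y^2\ge(a_--b)y+a_-b$. So $\log|F|\le C\log T+W$ there, where

$$W(z)=\kappa Q(z)+\frac h{2T}\Big[(1-\xi)(y^2-x^2)-\Big(\frac23-2\xi\Big)\big((a_--b)y+a_-b\big)\Big]$$

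is harmonic.

To handle the sides $|x|=L$, let $\Pi(z)=\cosh\frac x{2M}\cos\frac y{2M}$, which is harmonic and positive for $|y|\le2M$. The function $e^{-L/(4M)}\Pi$ exceeds every power of $T$ on $|x|=L$, and is at most 1 on $|x|\le L/2$. By (12) and the maximum principle, $\log|F|\le C\log T+W$ on $\Omega\cap\{|x|\le L/2\}$. Evaluating $W$ at $y=0$ and at $y=h/2$ gives, for $|x|\le L/2$ and a constant $C_1$,

$$|F(ix)|\le T^Ce^{-(1-o(1))G},\qquad|F(h/2+ix)|\le T^Ce^{C_1G}.\tag{14}$$

These bounds also hold at any $x_0$ with $|x_0|>L/2$. Indeed, define $a_1$ by $a_1+iL/4\in\mathcal E$, and consider the rectangle $-b\le y\le a_1$, $|x-x_0|\le L/4$. On the side $y=a_1$, the remark after (13) gives $\log|F|\le C\log T-caL^2/T$. With (10) and (12), the maximum principle yields

$$\log|F(z)|\le C\log T-c\,\frac{aL^2}T\,\frac{y+b}{a_1+b}+\Pi(z-ix_0)$$

in the rectangle. For $x=x_0$ and $y\ge0$, this is at most $C\log T-chL^2/T\le C\log T-G$.

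**Step 4: return to $g$.** By (12), (14) and Plancherel's formula,

$$\big\|ge^{-\nu(t-T)^2}\big\|\le T^Ce^{-A(T)-(1-o(1))G},\qquad\big\|ge^{\frac h2(t-T)-\nu(t-T)^2}\big\|\le T^Ce^{-A(T)+C_1G}.$$

Let $d_0=4(C_1+1)G/h=O(ab/T)$ and $d_1=\kappa T/4$. We bound the norm of $g$ on four intervals.

- On $[0,T-d_0]$, use $\|g\|_B$ and $B(T)-B(T-d_0)\ge bd_0/2\ge G$.
- On $[T-d_0,T+d_0]$, use the first bound and $\nu d_0^2=O(G\nu M/T)=o(G)$.
- On $[T+d_0,T+d_1]$, use the second bound. Its weight is at least $e^{hd_0/4}=e^{(C_1+1)G}$ there.
- On $[T+d_1,\infty)$, use Lemma 6.1(iii). We have $\Gamma(T+d_1)\ge A(T)+ad_1-Ca^3/T\ge A(T)+G$, because $ad_1=a^2T/(4M)$ while $a^3/T+G\le2a^2M/T$.

In each case the norm is at most $T^Ce^{-A(T)-(1-o(1))G}$. The same argument applied to $g(-t)$ covers the negative half-line. $\square$

### 6.7 Proof of Theorem 4.1

**6.7.1 Upper bound.** We use the standard argument for penalized least squares (Miller (1970)). We have $n\mathbb E|\hat f_Z^*(t)-f^*(t)f_\varepsilon^*(t)|^2\le1$ and $n\|f-f_{m_n}\|^2\le D$. So the criterion in (3) has bounded expectation at $f_{m_n}$, hence also at $\tilde f$, uniformly on $\mathcal W$.

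By the triangle inequality and $(H_4)$, the function $g=(\tilde f-f_{m_n})^*\in S_{m_n}$ satisfies $\mathbb E(\|g\|_A^2+n\|g\|_B^2)\le C$. Proposition 4.2 now gives the result. The remaining bias $D/n$ is negligible, because $G=o(B(T))$.

**6.7.2 Lower bound.** Like Butucea and Tsybakov (2008), we test two densities. Here their difference is built from a dilated and smoothed Hermite function, localized near its turning point.

Choose $k$ with $|u_k^2-aT^2/M|\le1$. In this proof, set $u=u_k$, $\kappa=u^2/T^2$ and $\bar\kappa=1-\kappa$. Since $|r-\delta|<2$,

$$\kappa=\frac aM\big(1+O(T^{-c})\big),\qquad\bar\kappa=\frac bM\big(1+O(T^{-c})\big).$$

By homogeneity, there is $C_0=C_0(\delta)$ such that

$$B(t)\ge B(T)+b(t-T)-C_0\nu(t-T)^2\qquad(t\in\mathbb R).\tag{15}$$

Define $\sigma$ by $\tanh\sigma=(1+1/\log T)\nu$, and let $\eta=(4C_0+3)\nu/\kappa$. For a shift $|\ell|\le ab/T$, to be chosen later, set $t_1=T+\ell$ and

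$$g_0(t)=(\varphi_k*\phi_{\tanh\sigma})\Big(u+\frac{t-t_1}{\sqrt\kappa}\Big),\qquad g(t)=g_0(t)\,e^{-\eta(t-t_1)^2/2}.$$

All the estimates below are uniform in $\ell$.

**Step 1: size of $g$.** We have $J_u(u\cosh\sigma)=\frac{u^2}2(\sinh\sigma\cosh\sigma-\sigma)$. So (19) and (2) give $g(t_1)\ge cT^{-1/2}$. Moreover, $|g(-t_1)|\le e^{-bT}$ and $\|g'\|_\infty\le T^C$. Therefore $\|g-g(-\cdot)\|\ge T^{-C}$.

**Step 2: regularity of $g$.** With $\omega=\bar\kappa T+\ell$,

$$\mathcal Lg_0(z)=\sqrt\kappa\;e^{\omega z+\frac12\kappa z^2\tanh\sigma}\,\mathcal L\varphi_k(\sqrt\kappa z).$$

Apply (17) with $\vartheta=\theta$, and set $p=\kappa(\tanh\theta+\tanh\sigma)$. This gives

$$|\mathcal Lg_0(z)|^2\le T^C\exp\{\theta\kappa T^2+\kappa(\coth\theta+\tanh\sigma)y^2+2\omega y-px^2\}.$$

We have $|\mathcal Lg(z)|\le\mathbb E|\mathcal Lg_0(z+iV)|$ with $V\sim\mathcal N(0,\eta)$. So $\mathcal Lg$ satisfies the same bound, with $p$ replaced by $p/(1+\eta p)\ge p-\eta p^2$. Now

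$$p-\tanh\theta\ge\kappa\tanh\sigma-\bar\kappa\theta\sim\frac{\kappa\nu}{\log T},\qquad\eta p^2=O\Big(\kappa\nu\frac{M^2}{T^2}\Big).$$

Hence the integral over $x$ in (18) converges and is at most $T^C$. In the integral over $y$, the coefficient of $-y^2$ is

$$\lambda=\bar\kappa\coth\theta-\kappa\tanh\sigma=\frac{\bar\kappa}\theta\Big(1-\frac23\theta^2(1+o(1))\Big).$$

By (4) and (18), $\|g\|_A^2\le T^C\exp\{2A(T)-\theta\bar\kappa T^2+\omega^2/\lambda\}$. Since $\ell/(\bar\kappa T)=O(aM/T^2)=o(\theta)$, expanding $\omega^2/\lambda$ gives

$$\log\|g\|_A\le A(T)+a\ell+(1+o(1))\frac{ha^2}{3T}+C\log T .$$

**Step 3: comparison of $g$ with $e^B$.** Define $\vartheta$ by $\tanh\vartheta=\tanh\sigma-\nu/\cosh^2\sigma$. Then $T^{-C}\le\vartheta=o(\nu)$ and $\sinh(\sigma-\vartheta)=\nu\cosh\vartheta/\cosh\sigma$. It follows that $\sigma-\vartheta=\nu-\frac23\nu^3(1+o(1))$. Formula (19), and (17) with $y=0$, give

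$$|\varphi_k*\phi_{\tanh\sigma}(s)|\le T^C\exp\tfrac12\{\nu s^2-(\sigma-\vartheta)u^2\}.$$

With $d=t-t_1$ and $s=u+d/\sqrt\kappa$, this reads

$$\log|g_0(t)|\le bd+\frac{\nu d^2}{2\kappa}+(1+o(1))\frac{hb^2}{3T}+C\log T .$$

We now use (15), the inequality $(t-T)^2\le2d^2+2\ell^2$, the bound $\nu\ell^2=o(hb^2/T)$ and the value of $\eta$. We obtain

$$\log|g(t)|\le B(t)-\nu d^2-B(T)-b\ell+(1+o(1))\frac{hb^2}{3T}+C\log T .$$

The derivatives of $\varphi_k$ are combinations of $\varphi_k$ and $\varphi_{k-1}$ with polynomial coefficients, and $\varphi_{k-1}$ obeys the bound used for $\varphi_k$. So the first four derivatives of $g$ satisfy the same inequality, with an extra term $C\log(1+|t|)$. The factor $e^{-\nu d^2}$ absorbs any fixed power of $1+|t|$, at the cost of a factor $T^C$.

**Step 4: conclusion.** Let $\xi_n\to0$ bound the terms $o(1)$ in the final inequalities of Steps 2 and 3. Choose $\ell=(1+\xi_n)h(b-a)/(3T)$, which satisfies $|\ell|\le ab/T$. Then

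$$a\ell+(1+\xi_n)\frac{ha^2}{3T}=-b\ell+(1+\xi_n)\frac{hb^2}{3T}=(1+\xi_n)G .$$

Define the real odd function $v$ by

$$v^*(t)=i\,T^{-C_2}e^{-A(T)-(1+\xi_n)G}\big(g(t)-g(-t)\big).$$

For $C_2$ large, Step 2 gives $\|v\|_A\le c_0$, so $v=f^{(1)}-f^{(0)}$ as in Lemma 6.2. Since $e^{-A(T)-B(T)}=n^{-1/2}$, Step 3 and Lemma 6.3 show that the $\chi^2$ divergence between the two laws of $Z_1$ is at most $1/n$, again for $C_2$ large. For the whole sample it is then at most $e-1$.

The two-point bound (Tsybakov (2009), Theorem 2.2) and Step 1 give

$$R_n^{\min}\ge c\|v\|^2\ge T^{-C}\rho_ne^{-2(1+\xi_n)G}.\qquad\square$$

### 6.8 Proof of Proposition 5.1

Let $\sigma=\operatorname{artanh}\mu$. Here $\psi_k^*=\varphi_k^*e^{\mu t^2/2}$, so (19) with parameter $-\sigma$ gives

$$\psi_k(x)=\sqrt{\cosh\sigma}\ \varphi_k(x\cosh\sigma)\exp\tfrac12\big(\sigma u_k^2-x^2\sinh\sigma\cosh\sigma\big).$$

The asymptotics of $\varphi_k$ on compact sets (Szegő (1975), Theorem 8.22.6) imply $\int_{-1}^1\varphi_k^2\ge c/u_k$. So (6) holds with $\Lambda(u)=\sigma u^2/2$. The proofs of (7) and (8) then apply, now with $U^2\sim\sigma^{-1}\log n$ and $\tau^2\sim\mu^{-1}\log n$. Since $\Gamma(\tau)\sim A(\tau)$, the result follows. $\square$

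## 7 APPENDIX

**7.1 Decay beyond the turning point.** The uniform Airy asymptotics of Olver (1959) give, with absolute constants and for $t\ge u_k$,

$$\varphi_k(t)\asymp\big(t^2-u_k^2+u_k^{2/3}\big)^{-1/4}e^{-J_{u_k}(t)}.$$

Together with $|\varphi_k|\le1$, this is (2).

**7.2 Mehler's formula** (Szegő (1975)). For $\vartheta>0$ and $s,s'\in\mathbb C$,

$$\sum_ke^{-\vartheta u_k^2}\varphi_k(s)\varphi_k(s')=\frac1{\sqrt{2\pi\sinh2\vartheta}}\exp\Big(-\frac{(s^2+s'^2)\cosh2\vartheta-2ss'}{2\sinh2\vartheta}\Big).\tag{16}$$

Take $s'=\bar s$ and note that $|\mathcal L\varphi_k(z)|=\sqrt{2\pi}\,|\varphi_k(x-iy)|$. This gives

$$|\mathcal L\varphi_k(z)|\le C\vartheta^{-1/4}\exp\tfrac12\big(\vartheta u_k^2+y^2\coth\vartheta-x^2\tanh\vartheta\big).\tag{17}$$

**7.3 Orthogonality in the complex plane** (van Eijndhoven and Meyers (1990)). If $\theta>0$, $g\in\mathbb L^2$ and $\mathcal Lg$ is entire, then

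$$\pi^{3/2}\sqrt{2\sinh2\theta}\,\sum_ke^{\theta u_k^2}|c_k(g)|^2=\iint|\mathcal Lg(y+ix)|^2e^{x^2\tanh\theta-y^2\coth\theta}\,dx\,dy,\tag{18}$$

each side being finite when the other is.

**7.4 Gaussian smoothing.** For $\sigma\in\mathbb R$, the function with Fourier transform $\varphi_k^*(t)e^{-\frac12t^2\tanh\sigma}$ is

$$s\mapsto\sqrt{\cosh\sigma}\ \varphi_k(s\cosh\sigma)\exp\tfrac12\big(s^2\sinh\sigma\cosh\sigma-\sigma u_k^2\big).\tag{19}$$

For $\sigma>0$ this function is $\varphi_k*\phi_{\tanh\sigma}$. The formula follows from a Gaussian integration of the generating function $\sum_kH_k(x)w^k/k!=e^{2xw-w^2}$.
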